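# Variational Bayes Neural Network: Memorization, Classification Inconsistency and the Critical Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the variational approximation to a Bayesian neural network classify worse than the true posterior? We study this question for a single-layer sigmoid network with standard normal priors and the mean-field Gaussian family. There are $n$ observations, a fixed number $p$ of predictors, and of the order of $n^a$ hidden nodes. The classifier based on the true posterior is consistent for every $a$ and $p$. The variational classifier is consistent when $p\le2$ or $a<1+2/p$. When $p\ge3$ and $a>1+2/p$, its excess risk stays bounded away from zero for every Lipschitz log-odds function that changes sign. This happens even for a true function that is a fixed small network, where the true posterior gives a nearly parametric rate. The failure is caused by overfitting. For $p\ge4$, every near-maximizer of the evidence lower bound reproduces all but a vanishing fraction of the noisy training labels.

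*Key Words: Evidence lower bound; Excess risk; Mean-field family; Overparameterization; Variation norm.*

## 1 Introduction

The posterior of a Bayesian neural network is expensive to sample, so it is often replaced by the nearest product of Gaussians in Kullback-Leibler (KL) divergence (Hinton and van Camp 1993; Blundell et al. 2015). It is well known that this approximation can distort uncertainty. In classification there is a more basic concern, namely whether it changes the decisions.

Bhattacharya, Liu and Maiti (2020) studied this question for a single-layer sigmoid network with $k_n\sim n^a$ nodes, $a<1$. They proved that the variational classifier is consistent. Under an approximation condition, they bounded its excess risk by $o(\epsilon_n^{2/3})$, against $o(\epsilon_n)$ for the true posterior, and interpreted the difference as the cost of the approximation. Two upper bounds, however, do not show that anything is lost. General risk bounds for variational posteriors (Zhang and Gao 2020), and results for suitably designed network priors (Bai, Song and Cheng 2020; Ohn and Lin 2024; Castillo and Egels 2025), give variational methods essentially the rates known for exact inference.

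The known negative results concern uncertainty or underfitting. Foong et al. (2020) and Odgers et al. (2026) describe distortions of the predictive variance. Coker et al. (2022) show that, when the output layer is scaled by $k_n^{-1/2}$, sufficiently wide mean-field networks ignore the data. Huix et al. (2022) and Zhang and Randrianarisoa (2026) study tempering as a remedy for this over-regularization. The priors of Bhattacharya, Liu and Maiti have variances bounded below, so the collapse found by Coker et al. does not apply to them.

We work with the standard normal prior that they implement, and allow the width to exceed the sample size. *Our contributions are the following.*

First, we prove that the approximation can destroy classification consistency. If $p\ge3$ and $k_n/n^{1+2/p}\to\infty$, the excess risk of the variational classifier does not tend to zero. For $p\ge4$, its training error does tend to zero. The KL term, which is usually viewed as protection against overfitting, is what rewards this memorization.

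Second, we show that both the exponent $1+2/p$ and the dimension $3$ are sharp. The variational classifier is consistent at every smaller exponent. With one or two predictors, it is consistent at every polynomial width.

Third, we show that the failure is due to the approximation alone. With the same prior and architecture, the true posterior classifies consistently at every polynomial width.

One step of the argument rules out overfitting through spikes of negligible volume. Results of this type are known for kernel and Sobolev interpolants (Rakhlin and Zhai 2019; Haas et al. 2023; Karhadkar et al. 2026) and for univariate ReLU networks (Kornowski, Yehudai and Shamir 2023). They do not cover the present problem. We use a counting argument in the spirit of Manoj and Srebro (2023), together with the multiscale sampling behind the entropy bounds of Siegel and Xu (2024).

Sections 2 and 3 set out the model and the two classifiers. Section 4 states the results and explains the proof. Section 5 discusses their scope, and Section 6 contains the complete proofs.

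## 2 The Neural Network Classifier and Likelihood

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)$. Here $X$ has the uniform law $\lambda$ on $\mathcal X=[0,1]^p$, and
$$P(Y=1\mid X=x)=\mu_0(x)=\sigma(\eta_0(x)),\qquad \sigma(t)=\frac{e^t}{1+e^t}.$$
The dimension $p$ and the continuous function $\eta_0$ are fixed. Write $P_0^n$ for the law of the data.

The risk of a classifier is $\mathcal R(C)=P(C(X)\ne Y)$. It is minimized by $C^{\rm Bayes}=1\{\mu_0\ge1/2\}$. A plug-in rule $C=1\{\mu\ge1/2\}$ satisfies
$$\mathcal R(C)-\mathcal R(C^{\rm Bayes})=\int_{\{C\ne C^{\rm Bayes}\}}|2\mu_0-1|\,d\lambda\le2\int|\mu-\mu_0|\,d\lambda.\tag{1}$$

With $\tilde x=(1,x)$ and $k=k_n$ hidden nodes, the network is
$$\eta_\theta(x)=\beta_0+\sum_{j=1}^k\beta_j\,\sigma(\gamma_j\cdot\tilde x),\qquad \gamma_j\in\mathbb R^{p+1},\tag{2}$$
where $\theta$ collects all the weights. The likelihood is
$$L(\theta)=\exp\Big\{-\sum_{i=1}^n\ell(y_i,\eta_\theta(x_i))\Big\},\qquad \ell(y,t)=\log(1+e^t)-yt.$$
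The loss $\ell$ is nonnegative, and it is convex and 1-Lipschitz in $t$.

## 3 Bayesian Inference with Variational Approximation

### 3.1 Prior choice

Under the prior $\Pi$, the coordinates of $\theta$ are independent $N(0,1)$ variables. The true posterior is $\Pi(d\theta\mid\text{data})\propto L(\theta)\,\Pi(d\theta)$.

### 3.2 Variational inference

Let $\mathcal Q_n$ be the family of nondegenerate Gaussian laws for $\theta$ with independent coordinates. Write $\mathrm{KL}(q)=d_{\rm KL}(q,\Pi)$. The negative evidence lower bound is
$$F(q)=\mathrm{KL}(q)+\sum_{i=1}^nE_q\,\ell(y_i,\eta_\theta(x_i)).$$
It differs from the KL divergence between $q$ and the true posterior by a constant.

Fix a deterministic tolerance $0\le\Delta_n=o(n)$. A *variational posterior* is any $\pi^*\in\mathcal Q_n$ with
$$F(\pi^*)\le\inf_{q\in\mathcal Q_n}F(q)+\Delta_n.\tag{3}$$
Exact minimizers exist, since $F$ is continuous and has compact sublevel sets. Our results hold for every choice of $\pi^*$ satisfying (3).

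### 3.3 Classification using the two posteriors

The two predictive probabilities are
$$\hat\mu(x)=E_{\pi^*}\sigma(\eta_\theta(x)),\qquad \tilde\mu(x)=\int\sigma(\eta_\theta(x))\,\Pi(d\theta\mid\text{data}).$$
The variational classifier is $\hat C=1\{\hat\mu\ge1/2\}$. The classifier based on the true posterior is $\tilde C=1\{\tilde\mu\ge1/2\}$.

## 4 Theoretical Properties: Classification Inconsistency and Consistency

We call a sequence $W_n$ *bounded away from zero in probability* if, for every $\nu>0$, there is $c>0$ with $\liminf_nP_0^n(W_n\ge c)\ge1-\nu$.

### 4.1 Inconsistency of the variational classifier

**Theorem 4.1.** *Suppose $k_n/n^{1+2/p}\to\infty$, and that one of the following holds.*

**(A1)** *$p\ge4$ and $\eta_0$ is not identically zero.*

**(A2)** *$p=3$, and $\eta_0$ is Lipschitz and takes both signs.*

*Then $\mathcal R(\hat C)-\mathcal R(C^{\rm Bayes})$ is bounded away from zero in probability. Under (A1), moreover,*
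$$\frac1n\sum_{i=1}^n1\{\hat C(x_i)\ne y_i\}=O_{P_0^n}\Big(n^{-\frac{p-3}{2p}}(\log n)^{3/2}\Big).\tag{4}$$

The Bayes risk is positive, so (4) says that $\hat C$ has learned the label noise. No upper bound on the width is required.

### 4.2 Consistency and the critical width

**Theorem 4.2.** *Suppose $k_n\asymp n^a$ with $a>0$. If $p\le2$ or $a<1+2/p$, then*
$$\int(\hat\mu-\mu_0)^2\,d\lambda\xrightarrow{P_0^n}0.$$

**Theorem 4.3.** *Suppose $k_n\asymp n^a$ with $a>0$. For every $p$,*
$$\mathcal R(\tilde C)-\mathcal R(C^{\rm Bayes})\xrightarrow{P_0^n}0.$$
*If $\eta_0$ is a fixed network of the form (2), this difference is $O_{P_0^n}(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

Together with (1), these theorems give the following classification of widths.

**Corollary 4.4.** *Let $\eta_0$ be Lipschitz and take both signs. Let $k_n\asymp n^a$ with $a>0$ and $a\ne1+2/p$. Then $\tilde C$ is consistent, whereas*
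$$\hat C\text{ is consistent}\iff p\le2\ \text{ or }\ a<1+2/p.$$

### 4.3 Discussion of the proof

This subsection is an informal guide. The proofs in Section 6 do not depend on it.

A wide network has many idle nodes. The true posterior can correlate their output weights so that their contributions cancel, but a product measure cannot. This defect is related to the invariance gap of Kurle et al. (2022). To reduce the output noise from $\sqrt k$ to a level $\tau$, a product measure must shrink essentially every output variance. That costs about $k\log(\sqrt k/\tau)$ in KL divergence.

The remaining noise also has a cost. If the network does not fit the label noise, a fixed fraction of the observations each incur a loss of order $\tau$, for a total of order $n\tau$. Alternatively, the network can fit every label with a margin somewhat larger than $\tau$. This trade between margin and weight noise is familiar from PAC-Bayes theory (Langford and Shawe-Taylor 2002). We show that margin $M$ at all $n$ points costs at most a constant times
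$$MV_n+n^{1+2/p},\qquad V_n=n^{(p+3)/(2p)}.$$
The second term pays for $n$ nodes of slope $n^{1/p}$. When $k\gg n^{1+2/p}$, the two strategies therefore have objective values of roughly
$$\boxed{\,k\log(\sqrt k/\tau)+n\tau\quad\text{and}\quad k\log(\sqrt k/\tau)+V_n\tau\sqrt{\log n}.\,}$$
Memorization wins for $p\ge4$. For $p=3$ we have $V_n=n$, and fitting part of the noise still pays.

It remains to pass from training points to test points. We show that the mean of the network, divided by the margin, has variation norm $O(V_n)$, with no logarithmic factor. Functions in this ball are too few to place a fixed fraction of the sample in dips of vanishing total volume. Hence the wrong labels spread to a set of measure bounded below.

## 5 Discussion and Conclusion

For this prior, the mean-field approximation preserves classification consistency below the exponent $1+2/p$ and loses it above that exponent when $p\ge3$. For large $p$ the exponent is only slightly greater than one. Accurate optimization does not help, because Theorem 4.1 applies to every $q$ within $o(n)$ of the best evidence lower bound.

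The results do not say which $q$ a particular algorithm reaches in finite time. They are asymptotic in $n$ for fixed $p$, and the constants are not optimized. We do not settle the boundary case $k_n\asymp n^{1+2/p}$ for $p\ge3$. Deep networks, and prior scalings between ours and that of Coker et al. (2022), are also left open.

## 6 Appendix

## (A) Analysis of the variational posterior

Throughout, $n$ and $k$ are large, $Z$ is an independent standard normal variable, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change between occurrences. They may depend on $p$ and on quantities declared fixed, but not on $n$, $k$ or $q$. We abbreviate $o_{P_0^n}$ to $o_P$.

### 6.1 Definitions

**Definition 6.1.** Under $q\in\mathcal Q_n$, let $\beta_j\sim N(m_j,s_j^2)$ and $\gamma_j\sim q_j$. Put $\kappa_j=d_{\rm KL}(q_j,N(0,I))$ and $\rho(s)=(s^2-1)/2-\log s\ge0$. Then
$$\mathrm{KL}(q)=\sum_{j=0}^k\{m_j^2/2+\rho(s_j)\}+\sum_{j=1}^k\kappa_j.$$
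The *energy* of $q$ is
$$\mathcal E=\mathrm{KL}(q)-\sum_{j=1}^k\rho(s_j)1\{s_j<1\}.$$
Write $\sigma_j(x)=\sigma(\gamma_j\cdot\tilde x)$ and $\bar\eta(x)=E_q\eta_\theta(x)$. Given the $\gamma_j$, the output $\eta_\theta(x)$ is normal with mean and variance
$$H(x)=m_0+\sum_{j\ge1}m_j\sigma_j(x),\qquad S(x)^2=s_0^2+\sum_{j\ge1}s_j^2\sigma_j(x)^2.$$
The *noise level* of $q$ is $\tau=1/E_q[1/\underline S]$, where
$$\underline S=\frac{\sqrt k}2\exp\Big\{\frac1k\sum_{j=1}^k(\log s_j-\|\gamma_j\|_1)\Big\}.$$

**Definition 6.2.** For $\omega=(w,b)$ in $\Omega=\mathbb S^{p-1}\times[-\sqrt p,\sqrt p]$, let $\phi_\omega(x)=(w\cdot x-b)_+$. The *variation norm* $\|f\|_*$ is the infimum of the total variation of the signed measures $\nu$ for which $f-\int\phi_\omega\,d\nu(\omega)$ is affine on $\mathcal X$ (compare Bach 2017; Ongie et al. 2020). We put $V_n=n^{(p+3)/(2p)}$.

**Definition 6.3.** For integer $1/h$, partition $\mathcal X$ into $N=h^{-p}$ cubes of side $h$, called *cells*. Let $\mathcal A_h$ be the space of functions that are affine on each cell. Its dimension is $(p+1)N$. For continuous $f$, let $If\in\mathcal A_h$ interpolate $f$, on each cell, at one vertex and its $p$ neighbours. Then $\|If\|_\infty\le C\|f\|_\infty$.

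**Definition 6.4.** For $h>0$ and a real Schwartz function $f$ on $\mathbb R^p$, put
$$\|f\|_h^2=\int|\hat f(\xi)|^2e^{2h|\xi|}\,d\xi.$$
If $f$ is a finite sum of polynomials times Gaussians, then $f(\cdot+\mathrm ihu)$ has Fourier transform $\hat f(\xi)e^{-hu\cdot\xi}$. Plancherel's identity gives
$$\|f\|_h^2\le C\sum_{u\in\{\pm1\}^p}\int_{\mathbb R^p}|f(x+\mathrm ihu)|^2\,dx.\tag{5}$$

### 6.2 Lemmas

**Lemma 6.5.** *Every $q\in\mathcal Q_n$ has the following properties.*

1. *$E_q|\gamma_j|^2\le C(1+\kappa_j)$ and $E_q|\theta|^2\le C(k+\mathcal E)$.*
2. *$\|\bar\eta\|_*\le C\mathcal E$.*
3. *$S(x)\ge\underline S$, and $t\mapsto E_q\sigma(\eta_\theta(x)+t)$ is $(1/\tau)$-Lipschitz.*
4. *There are numbers $v_Q$, indexed by the cells and with average at most $Ch(k+\mathcal E)$, such that for $x,x'\in Q$,*
$$\max\Big\{\mathrm{Var}_q(\eta_\theta(x)-\eta_\theta(x')),\ \mathrm{Var}_q(H(x)-H(x')),\ E_q(S(x)-S(x'))^2\Big\}\le v_Q.$$

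*Proof.* Part 1 follows from $s^2\le4\rho(s)+2$.

For part 2, Taylor's formula with integral remainder gives $\|\sigma(\gamma\cdot\tilde x)\|_*\le|\gamma|\int|\sigma''|\le|\gamma|$. Let $\varphi$ be the $N(0,I)$ density. By symmetry, $\int\sigma(\gamma\cdot\tilde x)\varphi(\gamma)\,d\gamma=1/2$. The Cauchy-Schwarz inequality and the bound $\int(\sqrt{q_j}-\sqrt\varphi)^2\le\min(2,\kappa_j)$ now give
$$\|E_q\sigma_j\|_*\le\int|\gamma|\,|q_j-\varphi|\le C\sqrt{\min(2,\kappa_j)(1+\kappa_j)}\le C\sqrt{\kappa_j}.$$
Hence $\|\bar\eta\|_*\le C\sum_j|m_j|\sqrt{\kappa_j}\le C\mathcal E$.

For part 3, combine $\sigma_j\ge e^{-\|\gamma_j\|_1}/2$ with the arithmetic-geometric mean inequality to get $S\ge\underline S$. Since $\int\sigma'=1$, we have $E_Z\sigma'(t+SZ)\le1/S$. Averaging over the $\gamma_j$ gives the Lipschitz bound.

For part 4, take $v_Q=\sum_jE_q\beta_j^2\,E_q\operatorname{osc}_Q\sigma_j$, where $\operatorname{osc}_Q$ is the oscillation on $Q$. The two variance bounds follow from independence of the nodes and $\operatorname{osc}_Q\sigma_j\le1$. The third bound follows from the triangle inequality in $\mathbb R^{k+1}$. After reflecting coordinates, $\sigma_j$ increases in each of them. Its oscillations then telescope along each of the at most $ph^{1-p}$ diagonal chains of cells. Thus $\sum_Q\operatorname{osc}_Q\sigma_j\le phN$, and part 1 completes the proof. ∎

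**Lemma 6.6.** *Fix $A>0$. Let $1\le D\le k$ and $\tau_D=\min(\sqrt k,k/D)$. If*
$$F(q)\le k\log(\sqrt k/\tau_D)+AD\tau_D,\tag{6}$$
*then*
$$\tau\ge c\tau_D,\qquad \mathcal E\le CD\tau,\qquad k+\mathcal E\le C\tau^2\max(1,D^2/k),\qquad F(q)\le CD\tau_D\log(eD).$$

*Proof.* Since $\rho(s)\ge-\log s-1/2$, we have $\sum_{j\ge1}\log s_j\ge\mathcal E-\mathrm{KL}(q)-k/2$. For a normal variable $G$, Gaussian concentration gives
$$\log Ee^{|G|/k}\le E|G|/k+\mathrm{Var}(G)/(2k^2).$$
Summing over the coordinates of the $\gamma_j$ and using Lemma 6.5(1),
$$\log E_qe^{\sum_j\|\gamma_j\|_1/k}\le C\sqrt{1+\mathcal E/k}+C(k+\mathcal E)/k^2\le C+\frac{\mathcal E}{2k}.$$
Because $\mathrm{KL}(q)\le F(q)$ and $D\tau_D\le k$, it follows that
$$\log\tau\ge\log\sqrt k-\frac{\mathrm{KL}(q)}k+\frac{\mathcal E}{2k}-C\ge\log\tau_D+\frac{\mathcal E}{2k}-C.$$
Thus $\tau\ge c\tau_D(1+\mathcal E/k)$. This gives the first and third claims, since $k/\tau_D^2=\max(1,D^2/k)$.

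If $\tau_D=k/D$, the same inequality gives $\mathcal E\le CD\tau$, and the last claim follows from $\sqrt k/\tau_D\le D$. If $\tau_D=\sqrt k$, both claims follow from $\mathcal E\le F(q)\le AD\tau_D$. ∎

We record a first application. Take the $\gamma_j$ from the prior and all $\beta_j\sim N(0,s^2)$, with $s\le1$. Then
$$F\le(k+1)\log(1/s)+n\big(1+s\sqrt{k+1}\big).$$
For $k\ge n$, the choice $s=\tau_n/\sqrt k$ shows that $\pi^*$ satisfies (6) with $D=n$ and an absolute constant $A$. For $k<n$, choose $s=n^{-1/2}$. With $b_0=\max\{1,\min(\sqrt k,k/n)\}$, we obtain in all cases
$$F(\pi^*)\le Cnb_0\log n,\qquad E_{\pi^*}|\theta|^2\le C(k+n)\log n.\tag{7}$$

**Lemma 6.7.** *Let $\Psi(u)=E(Z-u)_+$. There is an absolute constant $u_0$ such that, if $\tau\ge1$ and $u\ge u_0$,*
$$E_q\ell(0,\eta_\theta(x))\le\tau\Psi(u)/100\quad\Longrightarrow\quad E_q\sigma(\eta_\theta(x)+\tau u/20)\le1/4.$$
*The same holds with $\eta_\theta$ replaced by $-\eta_\theta$, which covers the label $1$.*

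*Proof.* Given the $\gamma_j$, the expected loss is at least $S\Psi(-H/S)$. By Markov's inequality, with probability at least $4/5$ we have both $S\ge\tau/10$ and $S\Psi(-H/S)\le\tau\Psi(u)/10$. On this event $H\le-Su$, so $H+SZ+\tau u/20\le S(Z-u/2)$. The expectation in the conclusion is therefore at most $1/5+P(Z>u/4)+\sigma(-u/40)$. ∎

**Lemma 6.8.** *Let $0<h\le n^{-1/(2p)}$, $M>0$ and $\|f\|_h<\infty$. Put*
$$K=Mh^{-(p+3)/2}\|f\|_h+nh^{-2}.$$
*There is a mean-field Gaussian law on $J\le Ch^2K$ hidden nodes whose KL divergence from their prior is at most $CK$, and whose total output $\zeta$ satisfies*
$$\sum_{i=1}^nE|\zeta(x_i)-Mf(x_i)|\le CK.$$

*Proof.* Fourier inversion in polar coordinates gives $f(x)=\int_{\mathbb S^{p-1}}g_w(w\cdot x)\,dw$, where $\hat g_w(r)=c_p|r|^{p-1}\hat f(rw)$.

Put $R=2\pi/h$. The density $R\sigma'(R\,\cdot)$ has Fourier transform $(\pi r/R)/\sinh(\pi r/R)\ge e^{-h|r|/2}$. Hence $g_w'=a_w*R\sigma'(R\,\cdot)$ for real functions $a_w$ with
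$$\iint a_w(b)^2\,db\,dw\le C\int|\hat f(\xi)|^2|\xi|^{p+1}e^{h|\xi|}\,d\xi\le CB^2,\qquad B=h^{-(p+1)/2}\|f\|_h.$$
Integrating $g_w'$ yields
$$f(x)=f(0)+\iint a_w(b)\{\sigma(R(w\cdot x-b))-\sigma(-Rb)\}\,db\,dw.$$
By the Cauchy-Schwarz inequality, $|f(0)|\le CB$, and the range $|b|>2\sqrt p$ contributes at most $CBe^{-R}$ on $\mathcal X$. On the remaining range, $a_w(b)$ has $L^1$ norm at most $CB$. A constant can be represented by a node with $\gamma=0$.

Carathéodory's theorem in $\mathbb R^n$ now gives $n+1$ nodes with $|\gamma_l|\le CR$, and coefficients with $\sum_l|a_l|\le CB$, such that
$$\max_i\Big|f(x_i)-\sum_la_l\sigma(\gamma_l\cdot\tilde x_i)\Big|\le CBe^{-R}.$$
Multiply by $M$, and split node $l$ into $\lceil M|a_l|/R\rceil$ equal copies. There are $J\le CMB/R+n+1$ nodes, all of whose weights are at most $CR$ in absolute value. Thus $JR^2\le CK$.

Use these weights as means, with all standard deviations equal to $1/n$. The KL divergence is at most $CJ(R^2+\log n)\le CK$. The summed error is at most $CJR+CnMBe^{-R}\le CK$. ∎

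**Lemma 6.9.** *Let $p\ge3$ and $h=n^{-1/p}$. There is a data-dependent function $f$ such that $f(x_i)=2y_i-1$ for all $i$, almost surely, and $E\|f\|_h^2\le C$.*

*Proof.* Put $z_i=x_i/h$, $t_{ij}=|z_i-z_j|$ and $e_{ij}=(z_i-z_j)/t_{ij}$. For $z\in\mathbb C^p$, let $G(z)=\exp(-\sum_lz_{(l)}^2)$, where $z_{(l)}$ are the coordinates of $z$. Define
$$A_{ij}(z)=1-G(z-z_j)\{1-e_{ij}\cdot(z-z_j)\}.$$
Then $A_{ij}(z_j)=0$ and $A_{ij}(z_i)=1-e^{-t_{ij}^2}(1-t_{ij})\ge\min(1,t_{ij})$. Consequently
$$f(hz)=\sum_i(2y_i-1)\,G(z-z_i)\prod_{j\ne i}\frac{A_{ij}(z)}{A_{ij}(z_i)}$$
takes the required values.

For real $z$ and $u\in\{\pm1\}^p$, we have $|A_{ij}(z+\mathrm iu)|\le1+Ce^{-|z-z_j|^2/2}$. Also, for each $i$,
$$\sum_je^{-|z-z_j|^2}\le\prod_{j\ne i}\big(1+e^{-|z-z_j|^2}\big).$$
The Cauchy-Schwarz inequality therefore gives
$$|f(hz+\mathrm ihu)|^2\le C\sum_ie^{-|z-z_i|^2}\prod_{j\ne i}\Big(1+Ce^{-|z-z_j|^2/2}+Ct_{ij}^{-2}1\{t_{ij}<1\}\Big).$$
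Given $z_i$, the factors are independent. Each has mean at most $1+C/n$, because $z_j$ has density at most $1/n$ and $|z|^{-2}$ is locally integrable for $p\ge3$. The expected integral over $z$ is thus at most $Cn$. Since $dx=dz/n$, inequality (5) finishes the proof. ∎

**Lemma 6.10.** *Let $W>0$, $0<\varepsilon<1$, $u\ge1$ and $\alpha=1/(p+2)$. There is a finite set $\mathcal G$ of functions with*
$$\log|\mathcal G|\le CN^\alpha\{u(1+Wh+W^2h^3/\varepsilon)\}^{1-\alpha},$$
*where $C$ depends only on $p$, that has the following property. If $\|f\|_*\le W$, there are a union $U$ of at least $(1-\varepsilon)N$ cells and a random element $g$ of $\mathcal G$ such that*
$$P(|f(x)-If(x)-g(x)|>1)\le2e^{-u}\qquad\text{for all }x\in U.$$

*Proof.* Put $\bar\phi_\omega=\phi_\omega-I\phi_\omega$. Then $|\bar\phi_\omega|\le Ch$ and $|\bar\phi_\omega-\bar\phi_{\omega'}|\le C|\omega-\omega'|$. Moreover, $\bar\phi_\omega$ vanishes on every cell whose closure misses the hyperplane $w\cdot x=b$.

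For $l\ge0$, take a maximal $2^{-l}h$-separated subset of $\Omega$, and let $\omega_l$ be its point nearest to $\omega$. Define
$$d_{0,\omega}=\bar\phi_{\omega_0},\qquad d_{l,\omega}=\bar\phi_{\omega_l}-\bar\phi_{\omega_{l-1}}\quad(l\ge1).$$
There are at most $N_l=CN2^{lp}$ distinct functions $\pm d_{l,\omega}$. Each is bounded by $C2^{-l}h$. Say that $\omega$ is *near* a cell if its hyperplane passes within $Ch$ of the cell. Then $d_{l,\omega}$ vanishes on the cells that $\omega$ is not near, and each $\omega$ is near at most $ChN$ cells.

Write $f-If=2WE[e\,\bar\phi_\omega]$ for a random pair $(e,\omega)\in\{0,\pm1\}\times\Omega$. Let $U$ be the union of the cells $Q$ with $P(\omega\text{ is near }Q)\le Ch/\varepsilon$. By Markov's inequality there are at least $(1-\varepsilon)N$ of them.

Put $m=C_1u(1+Wh+W^2h^3/\varepsilon)$, with $C_1$ large. For $0\le l\le\log_2m$, draw $r_l=\lceil m2^{-l}\rceil$ independent copies $(e^{lr},\omega^{lr})$ of $(e,\omega)$, and set
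$$g=\sum_l\frac{2W}{r_l}\sum_{r=1}^{r_l}e^{lr}d_{l,\omega^{lr}}.$$
Each summand is bounded by $CWh/m$. By telescoping, $|Eg-(f-If)|\le CWh/m\le1/2$. For $x\in U$,
$$\mathrm{Var}\,g(x)\le C\sum_l\frac{W^2}{r_l}4^{-l}h^2\cdot\frac h\varepsilon\le\frac{CW^2h^3}{\varepsilon m}.$$
Bernstein's inequality gives the required tail bound.

Let $\mathcal G$ contain all possible outcomes $g$, so that $|\mathcal G|\le\prod_l\binom{N_l+r_l}{r_l}$. Since $\log(1+t)\le t^\vartheta/\vartheta$ for $0<\vartheta\le1$,
$$\log\binom{N_l+r_l}{r_l}\le N_l\log\Big(1+\frac{r_l}{N_l}\Big)+r_l\log\Big(1+\frac{N_l}{r_l}\Big)\le CN_l^\alpha r_l^{1-\alpha}\le CN^\alpha m^{1-\alpha}2^{-l\alpha}.$$
Summing over $l$ proves the lemma. ∎

**Lemma 6.11.** *Fix $A\ge1$ and $\varepsilon>0$, and let $k\le n^A$ and $1\le R\le n$. Let $\mathcal F(R,J)$ be the set of $\theta$ with $\|\theta\|_\infty\le n^A$ that have at most $J$ nodes with $|\gamma_j|>R$. The corresponding networks can be covered by*
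$$\exp\{C(J+R^pn^\varepsilon)\log n\}$$
*balls of radius $1/n$ in the supremum norm. The same holds with the activation $\sigma^2$ in place of $\sigma$.*

*Proof.* Round the at most $(p+2)J$ weights of the nodes with $|\gamma_j|>R$ to a grid of mesh $n^{-C}$. The rest of the network has partial derivatives of order $r$ bounded by $C_rn^{2A}R^r$. Cover $\mathcal X$ by $CR^pn^\varepsilon$ cubes of side $n^{-\varepsilon/p}/R$. On each cube, the Taylor polynomial of degree $r-1$ has error at most $C_rn^{2A-r\varepsilon/p}$. This is below $1/(3n)$ for a large fixed $r$. Round the polynomial coefficients to mesh $n^{-C}$ as well. ∎

### 6.3 Propositions

**Proposition 6.12.** *Fix $A>0$ and $0<\varepsilon<1$. Define the cells by*
$$1/h=\big\lfloor\{\varepsilon n/(16(p+1))\}^{1/p}\big\rfloor.$$
*There is $\delta>0$ such that the following hold with probability tending to one.*

1. *Every union of at most $\varepsilon N/8$ cells contains at most $\varepsilon n/4$ sample points.*
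2. *Whenever $\|f\|_*\le AV_n$, $\psi\in\mathcal A_h$, and $f+\psi\ge3$ at $3\varepsilon n/4$ or more sample points, we have $\lambda\{f+\psi>0\}\ge\delta$.*

*Proof.* By Chernoff's bound, part 1 fails with probability at most $2^Ne^{-\varepsilon n/24}$. This tends to zero because $N\le\varepsilon n/32$.

Let $\delta=e^{-u}\le\varepsilon/24$, with $u$ chosen below. Apply Lemma 6.10 with $W=AV_n$ and with $\varepsilon/8$ in place of $\varepsilon$. Since $W^2h^3+Wh\le Cn$, we have
$$\log|\mathcal G|\le Cnu^{1-\alpha},\tag{8}$$
where $C$ does not depend on $u$. Let $\mathcal B$ consist of the sets $U\cap\{g+\psi>0\}$, where $U$ is a union of cells, $g\in\mathcal G$ and $\psi\in\mathcal A_h$.

Suppose that part 1 holds and that $(f,\psi)$ violates part 2. Take the set $U$ given by Lemma 6.10. By Markov's inequality, there is $g\in\mathcal G$ for which $U\cap\{|f-If-g|>1\}$ has measure at most $6\delta$ and contains at most $6\delta n\le\varepsilon n/4$ sample points. Then
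$$B=U\cap\{g+If+\psi>1\}\in\mathcal B$$
has measure at most $7\delta$ and contains at least $\varepsilon n/4$ sample points.

We bound the probability that $\mathcal B$ contains such a set. Draw $\lfloor n/\delta\rfloor$ further uniform points, so that the pooled sample has size $m\in[n/\delta,2n/\delta]$. Conditionally on the original sample, with probability at least $1/2$ the set $B$ contains at most $14n$ of the new points, and hence at most $15n$ pooled points.

For fixed $g$, the sets $\{g+\psi>0\}$ have VC dimension at most $d=(p+1)N\le\varepsilon n/16$. By Sauer's lemma, $\mathcal B$ cuts out at most $2^N|\mathcal G|(em/d)^d$ subsets of the pooled sample. Given the unordered pooled sample, the original points form a uniformly random subset of size $n$. A fixed subset of size at most $15n$ therefore contains $\varepsilon n/4$ or more original points with probability at most $2^{15n}(n/m)^{\varepsilon n/4}$.

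Using (8), the probability in question is at most
$$2\cdot2^N|\mathcal G|(em/d)^d\,2^{15n}\delta^{\varepsilon n/4}\le\exp\Big\{n\Big(C+Cu^{1-\alpha}+\frac{\varepsilon u}{16}-\frac{\varepsilon u}4\Big)\Big\}.$$
For a large fixed $u$, this is at most $e^{-n}$. ∎

**Proposition 6.13.** *Fix $A>0$, $0<\varepsilon<1/2$ and a positive sequence $\delta_n\to0$. There is $c>0$ such that the following holds with probability tending to one. Suppose that, for some $M>0$, the law $q=\pi^*$ satisfies*
$$\mathcal E\le AV_nM,\qquad k+\mathcal E\le\delta_nn^{1/p}M^2,\tag{9}$$
*and that at least $\varepsilon n$ sample points satisfy*
$$\eta_0(x_i)\ge\varepsilon,\qquad E_q\sigma(\eta_\theta(x_i)+M)\le1/2-\varepsilon.\tag{10}$$
*Then $\mathcal R(\hat C)-\mathcal R(C^{\rm Bayes})\ge c$.*

*Proof.* Work on the event of Proposition 6.12, with $CA$ in place of $A$. By (9) and Lemma 6.5(4), at most $C\sqrt{\delta_n}N$ cells have $v_Q>\sqrt{\delta_n}M^2$. Discard these cells, and also those containing no sample point that satisfies (10). At least $3\varepsilon n/4$ points satisfying (10) remain. In each remaining cell $Q$, let $x_Q$ be the one at which $\bar\eta$ is largest.

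Put $f=-6\bar\eta/M$. By Lemma 6.5(2), $\|f\|_*\le CAV_n$. Let $\psi=3+6\bar\eta(x_Q)/M$ on each remaining cell, and $\psi=-\|f\|_\infty$ elsewhere. Then $f+\psi\ge3$ at all the remaining points satisfying (10). Hence $\lambda\{f+\psi>0\}\ge\delta$.

Every $x$ with $f(x)+\psi(x)>0$ lies in a remaining cell $Q$ and has $\bar\eta(x)<\bar\eta(x_Q)+M/2$. By Chebyshev's inequality,
$$q\{\eta_\theta(x)>\eta_\theta(x_Q)+M\}\le4\sqrt{\delta_n}.$$
So $\hat\mu(x)\le1/2-\varepsilon+4\sqrt{\delta_n}<1/2$. On the other hand, $\eta_0(x)\ge\varepsilon/2$ by uniform continuity. By (1), the excess risk is at least $\delta\{2\sigma(\varepsilon/2)-1\}$. ∎

### 6.4 Theorems

In this subsection, the quantities of Definition 6.1 refer to $\pi^*$ unless stated otherwise.

**Proof of Theorem 4.1 under (A1).** Exchanging the labels and the signs of all $\beta_j$ if necessary, assume that $\eta_0$ is positive somewhere. Let $f$ and $h$ be as in Lemma 6.9. Fix $A_0$, and work on the event $\|f\|_h\le A_0$. Its probability is at least $1-C_p/A_0^2$, with $C_p$ depending only on $p$.

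**Step 1: a memorizing competitor.** Put
$$D=V_n\sqrt{\log n},\qquad M_0=2\tau_D\sqrt{\log n},\qquad s=\tau_D/\sqrt k.$$
Then $D\le n$, $\tau_D\to\infty$ and $n^{1+2/p}\le D\tau_D\le k$. Apply Lemma 6.8 to $f$ with amplitude $M_0$. Here $K\le CD\tau_D$, so the lemma uses $J\le Cn^{-2/p}k\le k$ nodes.

Give the other nodes inner weights drawn from the prior. Let their output weights and $\beta_0$ be $N(0,s^2)$. Conditionally on the inner weights, this part of the network is centred normal with variance at most $2\tau_D^2$. For each $y\in\{0,1\}$,
$$E\ell\big(y,M_0(2y-1)+\sqrt2\tau_DZ\big)\le1+\sqrt2\,\tau_D\Psi(\sqrt{2\log n})\le1+\tau_D/n.$$
By convexity, a smaller variance gives a smaller loss. Since $\ell$ is 1-Lipschitz, the competitor has
$$F\le(k+1)\log(1/s)+CK+n+\tau_D.$$
By (3), $\pi^*$ satisfies (6).

**Step 2: margins.** By Lemma 6.6, $\tau\ge1$ and
$$\sum_iE_{\pi^*}\ell(y_i,\eta_\theta(x_i))\le C\tau V_n(\log n)^{3/2}.$$
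Thus at most $CV_n(\log n)^{3/2}/\Psi(u)$ observations have expected loss above $\tau\Psi(u)/100$. Lemma 6.7 with $u=u_0$ shows that $\hat C(x_i)=y_i$ for all the others. Since $A_0$ is arbitrary, this proves (4).

**Step 3: test error.** Now take $u=\frac14\sqrt{\log n}$ and $M=\tau u/20$. We have $\Psi(u)\ge P(Z>u+1)\ge n^{-1/16}$ and $V_n\le n^{7/8}$, so there are $o(n)$ exceptional observations.

For a small fixed $\varepsilon\le1/4$, with probability tending to one, at least $2\varepsilon n$ observations have $y_i=0$ and $\eta_0(x_i)\ge\varepsilon$. By Lemma 6.7, at least $\varepsilon n$ of them satisfy (10). Lemma 6.6 also gives $\mathcal E\le CV_nM$ and
$$\frac{k+\mathcal E}{M^2}\le C\max\Big(1,\frac{n^{1+3/p}}k\Big)=o(n^{1/p}).$$
So (9) holds, and Proposition 6.13 applies. Since $A_0$ is arbitrary, the proof is complete. ∎

**Proof of Theorem 4.1 under (A2).** Here $V_n=n$ and $k/n^{5/3}\to\infty$. Lemma 6.6 with $D=n$ gives
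$$\tau/n^{2/3}\to\infty,\qquad \mathcal E\le Cn\tau,\qquad k+\mathcal E=o(n^{1/3}\tau^2).\tag{11}$$
By Jensen's inequality and (7), we also have $\tau^2\le E_{\pi^*}|\theta|^2\le Ck\log n$. We shall choose a large constant $T$ and then a small constant $\varepsilon$. The constants $C,c_0,c_1,c_2$ below depend on neither.

**Step 1: a function correlated with the noise.** Let $O=\{x\in(0,1)^3:0<\eta_0(x)<t\}$. Join a small ball on which $\eta_0$ is negative, by parallel segments, to one on which it is bounded below by a positive constant. By the Lipschitz property, for small $t$ each segment spends a length at least proportional to $t$ in $O$. By Fubini's theorem, $O$ contains a compact set $O_0$ with $\lambda(O_0)\ge c_0t$.

Put $h=(T/n)^{1/3}$. Let $\mathcal U$ be the set of $u\in h\mathbb Z^3$ for which $u+[0,h)^3$ meets $O_0$. Then $v=|\mathcal U|h^3$ lies in $[c_0t,1]$. Define
$$g_u(x)=e^{-|x-u|^2/h^2},\qquad B_u=T^{-1/2}\sum_i(1/2-y_i)g_u(x_i).$$
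The tails of $g_u$ outside $O$ are exponentially small. Therefore, uniformly in $u\in\mathcal U$,
$$|EB_u|\le2t\sqrt T+o(1),\qquad \mathrm{Var}\,B_u\to\tfrac14(\pi/2)^{3/2},\qquad E(B_u-EB_u)^4\le C.$$
By Hölder's inequality, $E|B_u-EB_u|$ is bounded below by an absolute constant. Take $t=c_1/\sqrt T$ with $c_1$ small, so that $E(B_u)_+$ is bounded below as well.

Let $\chi(b)=\min(b_+,1)$. Since $b\chi(b)\ge r(b_+-r)$ for every $0<r\le1$, we get $E[B_u\chi(B_u)]\ge c_2$. Set
$$f=\sum_{u\in\mathcal U}\chi(B_u)g_u.$$
Then $0\le f\le C$, and $\|f\|_h\le C\sqrt v$ by (5). Changing one observation changes $\sqrt T\sum_uB_u\chi(B_u)$ by at most $C$. The bounded differences inequality gives
$$\sum_i(1/2-y_i)f(x_i)=\sqrt T\sum_uB_u\chi(B_u)\ge c_2vn/\sqrt T-o_P(n).\tag{12}$$

**Step 2: perturbing $\pi^*$.** Apply Lemma 6.8 to $-f$ with $M=\varepsilon\tau$. By (11),
$$K\le CMn\sqrt v/T+o(n\tau),\qquad J=O(n^{1/3}\tau)=o(k).$$
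We free $J$ nodes by dropout, a device used for a similar purpose by Kuditipudi et al. (2019). Put $\vartheta=J/k$. Delete a uniformly random set $\mathcal D$ of $J$ nodes, and divide the means $m_j$ of the other hidden nodes by $1-\vartheta$. The KL term rises by at most $C\vartheta k\log n=o(n\tau)$. The output changes by
$$\sum_{j\ge1}m_j\sigma_j(x)\frac{\vartheta-1\{j\in\mathcal D\}}{1-\vartheta}-\sum_{j\in\mathcal D}(\beta_j-m_j)\sigma_j(x).$$
By the variance formula for sampling without replacement, this has mean square at most
$$C\vartheta E_{\pi^*}|\theta|^2\le CJ\log n=o(\tau^2).$$
Hence, for some fixed $\mathcal D$, the expected absolute changes at the $x_i$ sum to $o(n\tau)$. Insert the nodes from Lemma 6.8 in the freed positions. The resulting law $q'$ belongs to $\mathcal Q_n$.

The function $z\mapsto E_{\pi^*}\ell(y_i,\eta_\theta(x_i)+z)$ has derivative $\hat\mu(x_i)-y_i$ at zero. By Lemma 6.5(3), its second derivative is at most $1/\tau$. Thus
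$$-\Delta_n\le F(q')-F(\pi^*)\le-M\sum_if(x_i)\{\hat\mu(x_i)-y_i\}+\frac{CnM^2}\tau+\frac{CMn\sqrt v}T+o(n\tau).$$
Dividing by $nM$ and using (12),
$$\frac1n\sum_if(x_i)\{\hat\mu(x_i)-1/2\}\le C\varepsilon+\frac{C\sqrt v}T-\frac{c_2v}{\sqrt T}+o_P(1).$$

**Step 3: test error.** Since $vT\ge c_0c_1\sqrt T$, we can choose $T$ large and then $\varepsilon$ small so that the right side is at most $-c_3+o_P(1)$, with $c_3>0$. The function $f$ is nonnegative and bounded. It tends to zero uniformly on the set where $\eta_0\le\frac12\min_{O_0}\eta_0$.

It follows that, for some $c_4>0$ and with probability tending to one, at least $c_4n$ sample points have $\eta_0(x_i)\ge c_4$ and $\hat\mu(x_i)\le1/2-2c_4$. By Lemma 6.5(3), they satisfy (10) with the constant $c_4$ and the margin $c_4\tau$. Condition (9) follows from (11), and Proposition 6.13 completes the proof. ∎

**Proof of Theorem 4.2.** For real $H$ and $S\ge0$, define
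$$\Lambda(y,H,S)=E\ell(y,H+SZ),\qquad \Phi(H,S)=E\sigma(H+SZ).$$
Let $L_x(H,S)=E[\Lambda(Y,H,S)\mid X=x]$ and $L_x^*(S)=\min_HL_x(H,S)$. The function $\Lambda$ is 1-Lipschitz in each of $H$ and $S$, and it is nondecreasing in $S$. Also,
$$\partial_HL_x=\Phi-\mu_0(x),\qquad \partial_H^2L_x\le\min\{1/4,(S\sqrt{2\pi})^{-1}\}\le(1+S)^{-1}.$$
A gradient step in $H$ gives $L_x(H,S)\ge L_x^*(S)+(1+S)(\Phi-\mu_0(x))^2/2$. Therefore, for every $T\ge0$,
$$L_x(H,S)\ge L_x^*(T)+\tfrac12(1+T)\{\Phi(H,S)-\mu_0(x)\}^2-2(T-S)_+.\tag{13}$$

**Step 1: a regular lower bound for the noise.** Let $\bar\kappa$ be a large constant, and call node $j$ *regular* if $\kappa_j\le\bar\kappa$. For a regular node, put $s_j'=s_j$ and $q_j'=q_j$. For any other node, put
$$e_j=E_{\pi^*}\|\gamma_j\|_1,\qquad s_j'=s_je^{-2e_j}/4,\qquad q_j'=N(0,I).$$
Then $\rho(s_j')-\rho(s_j)\le2e_j+\log4\le\kappa_j$ if $\bar\kappa$ is large. So these replacements do not increase the KL term.

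Let $r=\lceil\sqrt k\rceil$, and let $s^\circ$ be the $r$th largest $s_j'$. Discard the $r$ nodes with the smallest $s_j'$. For $j$ in the remaining set $\mathcal I$, put $s_j''=\min(s_j',s^\circ)$. If $s^\circ\ge1$, this truncation does not increase the KL term. If $s^\circ<1$, at least $k/2$ nodes have $\rho(s_j')\ge\rho(s^\circ)$. In either case the increase is at most $2r\,\mathrm{KL}(\pi^*)/k$.

Define
$$w^2=\sum_{j\in\mathcal I}(s_j'')^2,\qquad T(x)^2=\sum_{j\in\mathcal I}(s_j'')^2E_{q_j'}\sigma_j(x)^2,$$
and let $b$ be the power of two in $[1+w,2+2w)$. Every $q_j'$ has KL divergence at most $\bar\kappa$ from the prior. Hence $cw\le T(x)\le w$, and $T$ is $Cw$-Lipschitz. The truncation ensures that $(s_j'')^2\le w^2/r$.

We claim that
$$cb_0\le b\le C\sqrt{(k+n)\log n}.\tag{14}$$
The upper bound follows from (7). The lower bound is trivial for $k<n$. For $k\ge n$, use the arithmetic-geometric mean inequality and $\log s\ge-\rho(s)-1/2$:
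$$w\ge c\sqrt k\exp\Big\{-\frac{1+2r/k}{k-r}\mathrm{KL}(\pi^*)\Big\}\ge c\sqrt k\,e^{-\mathrm{KL}(\pi^*)/k}\ge cb_0.$$
The second inequality holds because $\mathrm{KL}(\pi^*)\le Ck\log n$. The third is (6) with $D=n$.

Under $\pi^*$,
$$S(x)^2\ge\sum_{j\in\mathcal I,\ \rm regular}(s_j'')^2\sigma_j(x)^2+\sum_{j\in\mathcal I,\ \rm not\ regular}4(s_j'')^2\,1\{\|\gamma_j\|_1\le2e_j\}.$$
The right side has mean at least $T(x)^2$ and variance at most $16w^4/r$. Consequently, uniformly in $x$,
$$E_{\pi^*}(T(x)-S(x))_+\le Cw/\sqrt r=o(b).\tag{15}$$

**Step 2: a calibrated competitor.** Let $H^*(x)$ minimize $L_x(\cdot,T(x))$. If $\xi$ is an independent standard logistic variable, then $H^*(x)/b$ is the $\mu_0(x)$-quantile of $\xi/b+T(x)Z/b$. This quantile is a continuous function of $(\mu_0(x),1/b,T(x)/b)$. That triple ranges over a fixed compact set on which $0<\mu_0<1$ and $1/b+T/b\ge c$. Thus $H^*/b$ and $T/b$ belong to a fixed, bounded, equicontinuous family.

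Fix $\varepsilon>0$. Networks of the form (2) are dense in $C(\mathcal X)$ (Cybenko 1989). So $H^*/b$ is uniformly within $\varepsilon$ of one of finitely many fixed networks. Represent its intercept by a node with $\gamma=0$. Multiply this network by $b$, and split each node into the largest common number of equal copies that fits in the $r$ discarded positions. Give $\beta_0$ and any unused positions mean zero, and give all these weights standard deviation $1/n$.

Their KL cost is at most $C_\varepsilon(b^2/r+r\log n)$, which is $o(nb)$ by (14). At each $x$, their output is within $(\varepsilon+o(1))b$ of $H^*(x)$ in mean.

For $j\in\mathcal I$, take $\beta_j\sim N(0,(s_j'')^2)$ and $\gamma_j\sim q_j'$. The calculation behind (15) shows that the conditional standard deviation of this part is within $o(b)$ of $T(x)$ in mean. By (7) and (14), the truncation in Step 1 costs $o(nb)$. The resulting $q'\in\mathcal Q_n$ therefore satisfies
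$$F(q')\le\mathrm{KL}(\pi^*)+\sum_i\Lambda(y_i,H^*(x_i),T(x_i))+(\varepsilon+o(1))nb.$$
The law of large numbers is uniform over a bounded equicontinuous family. Since $\varepsilon$ is arbitrary, (3) gives
$$\frac1n\sum_iE_{\pi^*}\Lambda(y_i,H(x_i),S(x_i))\le\int L_x^*(T(x))\,dx+o_P(b).\tag{16}$$

**Step 3: complexity of $(H,S)$.** Let $\bar\lambda$ be the sum of $\lambda$ and the empirical law of the $x_i$. We construct a deterministic set $\mathcal H$ of pairs of functions $(H^\circ,S^\circ)$, with $S^\circ\ge0$ and $\log|\mathcal H|=o(n)$, such that
$$E_{\pi^*}\min_{\mathcal H}\int\min\Big\{1,\frac{|H-H^\circ|+|S-S^\circ|}{b_0}\Big\}\,d\bar\lambda=o_P(1).\tag{17}$$

Suppose first that $a<1+2/p$. Choose $a'$ with $\max(a,1)<a'<1+2/p$, and put $R=n^{a'/(p+2)}$. By (7), the $m_j$ and $s_j$ are bounded by a fixed power of $n$, and $\sum_j|\gamma_j|^2\le n^{a'}$ with $\pi^*$-probability $1-o(1)$. On this event, at most $n^{a'}/R^2=R^p$ nodes have $|\gamma_j|>R$. Since $R^p\le n^{1-c}$, Lemma 6.11 applied to $H$ and $S^2$ gives (17).

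Otherwise $p\le2$ and $a\ge2$, so $b_0\asymp\sqrt k$. Comparison with the prior gives $F(\pi^*)\le Cn\sqrt k\le Ck$. Hence $k+\mathcal E\le Cb_0^2$ and $\|\bar\eta\|_*\le Cnb_0$. Take cells with $1/h=\lceil n^{2/5}\rceil$, so that $N\le Cn^{4/5}$. With probability tending to one, every cell has $\bar\lambda$-measure at most $3/N$.

By Lemma 6.5(4), outside $o(N)$ cells, the functions $H-\bar\eta$ and $S$ differ from their values at the cell centre by $o(b_0)$ in $L^2(\pi^*)$. Next apply Lemma 6.10 to $(\log n)\bar\eta/b_0$, with $W=Cn\log n$, $\varepsilon=1/\log n$ and $u=\log n$. It gives $\log|\mathcal G|\le n^{4/5}(\log n)^C$. For some $g\in\mathcal G$,
$$|\bar\eta-I\bar\eta-b_0g/\log n|\le b_0/\log n$$
outside a set of $\bar\lambda$-measure $o(1)$. All the piecewise affine functions used here are bounded by $n^C$. Rounding their coefficients leaves $e^{CN\log n}$ possibilities. This proves (17).

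**Step 4: conclusion.** Choose a constant $K_0$ with $K_0\min(\mu_0,1-\mu_0)\ge2$ on $\mathcal X$, and put $\Lambda_b=\min(\Lambda,K_0b)$. For $T=T(x)$, inequality (13) remains true with $E[\Lambda_b(Y,H,S)\mid X=x]$ on the left. Indeed, its right side is at most $2b$, and the new left side is at least $2b$ whenever the truncation is active for either label.

Apply Hoeffding's inequality to $\Lambda_b/b$, with a union bound over $\mathcal H$ and the $O(\log n)$ possible values of $b$. Together with (17), (14), (13) and (15), it shows that the left side of (16) is at least
$$\int L_x^*(T(x))\,dx+cb\int E_{\pi^*}\{\Phi(H(x),S(x))-\mu_0(x)\}^2\,dx-o_P(b).$$
By (16), the second integral is $o_P(1)$. Since $\hat\mu(x)=E_{\pi^*}\Phi(H(x),S(x))$, Jensen's inequality proves the theorem. ∎

## (B) Consistency of the true posterior

**Proof of Theorem 4.3.** We follow the sieve method of Ghosal, Ghosh and van der Vaart (2000). Lee (2000) used a related approach for networks of sublinear width.

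Fix $0<\varepsilon<1/2$. By density, there are networks $\eta_n^\circ$, with width and absolute weights at most $\log n$, such that $\|\eta_n^\circ-\eta_0\|_\infty\to0$. If $\eta_0$ is itself a network, take $\eta_n^\circ=\eta_0$. Put
$$\epsilon_n=\max\{\|\eta_n^\circ-\eta_0\|_\infty,\ n^{-1/2+\varepsilon}\},\qquad R=n^{\varepsilon/(2p)},\qquad J=\lfloor n\epsilon_n^2/R\rfloor.$$

**Step 1: the sieve.** Let $\mathcal F_n=\mathcal F(R,J)$, with $A=a+1$. By Lemma 6.11, applied with $\varepsilon/2$, its networks are covered by $N_n=e^{o(n\epsilon_n^2)}$ balls of radius $1/n$. A union bound gives
$$\Pi(\mathcal F_n^c)\le(Cke^{-cR^2})^{J+1}+Cke^{-n^2/2}\le e^{-20n\epsilon_n^2}.$$

**Step 2: prior mass.** Pad $\eta_n^\circ$ with a zero node if necessary, so that an even number of the $k$ nodes is left over. With prior probability at least $e^{-C(\log n)^3}$, the intercept and the leading nodes match the weights of $\eta_n^\circ$ to within $1/n$. Their output is then uniformly within $o(\epsilon_n)$ of $\eta_n^\circ$.

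By symmetry of the $\beta_j$, the output of the other nodes is distributed as the difference of two independent, identically distributed networks. Each lies in the union of the $N_n$ balls with probability at least $1/2$. Hence some ball has probability at least $1/(2N_n)$. With probability at least $1/(4N_n^2)$ both networks lie in that ball, and then they differ by at most $2/n$. Therefore
$$\Pi(\|\eta_\theta-\eta_0\|_\infty\le2\epsilon_n)\ge e^{-n\epsilon_n^2}.$$

Let $L_0$ be the likelihood at $\eta_0$. On the set above, $\ell(Y,\eta_\theta(X))-\ell(Y,\eta_0(X))$ has mean and second moment at most $4\epsilon_n^2$. Jensen's inequality, applied to the prior conditioned on this set, and Chebyshev's inequality now give
$$\int\frac{L(\theta)}{L_0}\,\Pi(d\theta)\ge e^{-9n\epsilon_n^2}$$
with probability tending to one.

**Step 3: distant parameters.** Let $d_H(\eta,\eta_0)$ be the Hellinger distance between the corresponding laws of $(X,Y)$, normalized so that their affinity is $1-d_H^2$. By Markov's inequality, $\mathcal F_n^c$ contributes at most $e^{-10n\epsilon_n^2}$ to the last integral, with probability tending to one.

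Consider a covering ball that meets $\{d_H>5\epsilon_n\}$. Its centre has $d_H\ge4\epsilon_n$, so $E\sqrt{L/L_0}\le e^{-16n\epsilon_n^2}$ there. By Markov's inequality and a union bound, with probability tending to one, $L/L_0\le e^{-11n\epsilon_n^2}$ at all such centres. Within each ball, the likelihood exceeds its value at the centre by a factor of at most $e$. Thus, with probability tending to one,
$$\Pi\big(d_H(\eta_\theta,\eta_0)>5\epsilon_n\mid\text{data}\big)\le2e^{-n\epsilon_n^2}.$$
Finally, $\int|\sigma(\eta_\theta)-\mu_0|\,d\lambda\le\sqrt2\,d_H(\eta_\theta,\eta_0)$. Hence $\int|\tilde\mu-\mu_0|\,d\lambda\le C\epsilon_n$ with probability tending to one. Both claims follow from (1). ∎
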